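# An All-or-Nothing Threshold for Simultaneous Markov Blanket Discovery on Random Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Markov blanket (MB) of a target in a Bayesian network consists of its parents, children, and spouses. The simultaneous MB algorithm (STMB) of Gao and Ji avoids the usual symmetry check by forming one list of candidate spouses per child and pruning each list separately. We show that this step is unsound and determine how far it can be improved. We assume faithfulness and correct tests. The network is an Erdős–Rényi directed acyclic graph with $N$ nodes and edge probability $c/N$, where $1\le c\le(1/2-\delta)\ln N$, and the target lies a fixed fraction $t\in(0,1)$ along the topological order. STMB has a sharp threshold at $c=(\ln N-\ln\ln N)/4+O(1)$. With high probability, it is exact below the threshold, while above it almost every candidate is kept and at least $\sqrt{N/\ln N}$ false spouses are returned. A one-line change moves the threshold to $(\ln N-\ln\ln N)/(3-t)+O(1)$ with no extra tests. No rule can move it further if it prunes each list by conditioning on the rest of that list, together with any parents and children of the target and members of boundedly many other lists.**

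***Index Terms*—Bayesian network (BN), lower bound, Markov blanket (MB), phase transition, random graph.**

## I. Introduction

The Markov blanket (MB) of a target variable is the smallest set of variables given which the target is independent of all others. In a faithful Bayesian network (BN), it consists of the parents and children (PC) of the target and the other parents of those children, called spouses [2]. Topology-based methods find the PC set first. They then repeat the PC search at each node found, both to check symmetry and to obtain candidate spouses.

Gao and Ji [1] proposed STMB to avoid these repeated searches. For each child, STMB lists the variables that become dependent on the target when that child is conditioned on. It then tests each variable on a list given the PC set and the rest of that list. Theorem 4 of [1] states that the result is exactly the MB.

That statement fails on a network with six nodes. A small counterexample, however, does not tell us whether errors are rare, how large they are, or whether a better choice of conditioning sets would remove them. We answer these questions for the Erdős–Rényi model, which [1] also uses in its experiments. Tests are assumed correct, and the degree range and target position are as in the abstract. Write $p=c/N$ and

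$$\Lambda_1=pe^{4c},\qquad \Lambda_2=pe^{(3-t)c}.$$

Each of the following holds with probability tending to one.

1) If $\Lambda_1\to0$, STMB is exact. If $\Lambda_1\to\infty$, it keeps all but a vanishing fraction of its candidates. These number about $e^{2c}$, whereas the MB has expected size $O(c^2)$.
2) A modified STMB, which leaves the other children with spouses out of each test, is exact whenever $\Lambda_2\to0$.
3) If $\Lambda_2\to\infty$, every rule that prunes a list by conditioning on the rest of that list keeps almost all candidates. This holds even if the rule may add any part of the PC set and of $o(\ln\Lambda_2)$ other lists to each test, and may perform any number of tests.

The errors jump from zero to about $\sqrt N$ because two things happen at the same density. Lists of different children begin to overlap, which creates the first false spouse. At the same time, variables on no list join most of each large list into one cluster through common causes. Conditioning on the list opens the paths in this cluster, so one false spouse protects all the others.

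## II. Related Work

The grow-shrink algorithm [3] collects a superset of the MB and prunes it by conditioning on all remaining candidates. Peña *et al.* [4] gave counterexamples to early topology-based methods and proposed the correct algorithm PCMB, on which IPCMB [5] builds. STMB uses the PC search of IPCMB. The survey [6] notes that STMB is data-inefficient because it conditions on entire candidate sets. The later methods BAMB [7] and EEMB [8] seek a better balance between time and data. The errors studied here have a different cause, since they persist with unlimited data.

Loranchet and Assaad [9] describe the false positives of a local PC search through inducing paths. Our results concern the spouse step, in a range where the PC search makes no error with high probability. The lower bounds of [10] and [11] count the tests needed for structure learning in the worst case. We know of no earlier average-case analysis of spouse pruning.

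We use two known ideas. First, when some variables are hidden, the MB extends along paths of colliders [12], [13]. In our setting, the algorithm itself hides variables by leaving them off its lists. Second, in the random graph of Barak and Erdős [14], the descendants of a node grow as a pure birth process [15], [16]. A node first reaches a positive fraction of the graph at $c\approx\ln N$ [16], well above our thresholds. Sets of relatives in random causal graphs are also studied in [17], as a criterion for ordering variables.

Section III fixes the notation and the model. Section IV describes the algorithms and proves their correctness below the thresholds. Section V proves the lower bound, and Section VI concludes.

## III. Background

Let $G$ be a directed acyclic graph (DAG) with target $T$. We write $\mathbf{Pa}(v)$ and $\mathbf{Ch}(v)$ for parents and children, $\mathbf{PC}=\mathbf{Pa}(T)\cup\mathbf{Ch}(T)$, and $\mathbf{An}(\cdot)$ for ancestors in $G$. Every node is its own ancestor and descendant.

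We assume faithfulness and correct tests. Thus $X\perp T\mid\mathbf Z$ holds exactly when no path between $X$ and $T$ is open given $\mathbf Z$. A path is open if its noncolliders lie outside $\mathbf Z$ and its colliders lie in $\mathbf{An}(\mathbf Z)$. All nodes of such a path lie in $\mathbf{An}(\{X,T\}\cup\mathbf Z)$.

The family of $v$ is $\{v\}\cup\mathbf{Pa}(v)$. The moral graph of an ancestor-closed set makes the family of each member a clique.

**Theorem 1 (Moral Criterion [18]):** $X\perp T\mid\mathbf Z$ if and only if $\mathbf Z$ separates $X$ from $T$ in the moral graph of $\mathbf{An}(\{X,T\}\cup\mathbf Z)$.

In particular, every inclusion-minimal separating set lies in $\mathbf{An}(\{X,T\})$.

**Definition 1 (Relatives):** For $v\ne T$, let $\mathbf A(v)$ and $\mathbf D(v)$ be its ancestors and descendants in $G-T$. Its *relatives* are $\mathbf R(v)=\mathbf D(\mathbf A(v))$. These operators extend to sets by taking unions. A *trek* is a path in $G-T$ with no collider.

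Two nodes are relatives exactly when a trek joins them. Each node of a trek is a relative of both ends and an ancestor of at least one. The nodes that are marginally dependent on $T$ form the set

$$\mathbf M=\mathbf R(\mathbf{Pa}(T))\cup\mathbf D(\mathbf{Ch}(T)).$$

Both $\mathbf M$ and every set $\mathbf R(\cdot)$ are closed under descendants in $G-T$.

**Definition 2 (Random Network):** Fix $t\in(0,1)$ and $\delta\in(0,1/2)$, and let $1\le c\le(1/2-\delta)\ln N$. The nodes are $1,\dots,N$. Each edge $u\to v$ with $u<v$ is present independently with probability $p=c/N$. The target is $T=\lfloor tN\rfloor$, and the *time* of node $v$ is $\tau_v=pv\in(0,c]$.

"With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. Each node other than $T$ belongs to $\mathbf{PC}$ with probability $p$, independently of the other nodes and of $G-T$.

For $u<v$, the expected number of directed paths from $u$ to $v$ is at most

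$$p(1+p)^{v-u-1}\le pe^{\tau_v-\tau_u}.\tag{1}$$

A trek is a directed path or a pair of edge-disjoint directed paths from a common source. Hence the expected number of treks between $u$ and $v$ is at most

$$pe^{\tau_v-\tau_u}+p^2e^{\tau_u+\tau_v}\sum_{a\ge1}e^{-2pa}\le2pe^{\tau_u+\tau_v}.\tag{2}$$

For $k=1,2$ and $b\ge0$, geometric sums give $\sum_{\tau_v\le b}pe^{k\tau_v}=O(e^{kb})$ and $\sum_{\tau_v>b}pe^{-k\tau_v}=O(e^{-kb})$. Write $\mathbf S_{\le b}$ for the members of $\mathbf S$ with time at most $b$. Summing (1) and (2) yields

$$\mathbb E|\mathbf A(v)|\le e^{\tau_v},\qquad \mathbb E|\mathbf D(v)|\le e^{c-\tau_v},\qquad \mathbb E|\mathbf R(v)_{\le b}|=O(e^{\tau_v+b}).\tag{3}$$

## IV. Spouse Pruning Algorithms

### A. Existing Algorithm

Step 1 of STMB starts with all nodes other than $T$ as candidates. For $\ell=0,1,\dots$, it discards each candidate $X$ that is separated from $T$ by $\ell$ other current candidates, and records the separating set as $\mathbf{Sep}(X)$. Level zero discards everything outside $\mathbf M$, and smaller sets are tried first. Thus $\mathbf{Sep}(X)$ is inclusion-minimal and

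$$\mathbf{Sep}(X)\subseteq\mathbf M\cap\mathbf{An}(\{X,T\}).\tag{4}$$

When step 1 returns the true PC set, the tests in lines 9 and 29 of [1, Algorithm 2] never find an independence. STMB then has the same output as Algorithm 1, whose line 5 is line 21 of the original.

**Algorithm 1** STMB After an Exact PC Search

```
1: for each Y in PC do
2:     L(Y) ← {X ∉ PC ∪ {T} : X depends on T given Sep(X) ∪ {Y}}
3: for each Y in PC, starting from L'(Y) = L(Y), do
4:     for each X in L(Y) do
5:         Z ← PC ∪ (L'(Y) \ {X})
6:         if X ⊥ T | Z then delete X from L'(Y)
7: return the union of PC and all sets L'(Y)
```

We call $\mathbf L(Y)$ the *list* of $Y$, and write $\mathbf L$ for the union of the lists.

**Proposition 1 (STMB Is Unsound):** For every $N\ge6$, there is a DAG on $N$ nodes in which the MB has four nodes and STMB returns all $N-1$ nontarget nodes.

*Proof:* Take $T\to Y\leftarrow S$ and $T\to Y'\leftarrow S'$, and give every other node $X$ the parents $S$ and $S'$. Step 1 returns $\{Y,Y'\}$, with all separating sets empty. The list of $Y$ consists of $S$ and all the nodes $X$. It does not contain $S'$, so $T\to Y'\leftarrow S'\to X$ is open whenever $X$ is tested on this list. No $X$ is deleted, and the true spouses also remain. ∎

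The proof in [1] treats the conditioning set in line 5 as if it contained the MB. It may lack the spouses belonging to other children.

### B. Proposed Improvement

The open path in Proposition 1 uses the second child as a collider. Let $\mathbf E$ be the set of PC nodes with empty lists. *Modified STMB* replaces line 5 by

$$\mathbf Z\leftarrow\mathbf E\cup\{Y\}\cup(\mathbf L'(Y)\setminus\{X\}).$$

It performs the same number of tests as STMB. We compare it with the following class.

**Definition 3 ($r$-List Rule):** An *$r$-list rule* replaces lines 3–6 of Algorithm 1. It may delete $X$ from $\mathbf L'(Y)$ only if $X\perp T\mid\mathbf Z$ for some $\mathbf Z$ such that:

1) $\mathbf Z$ contains every other current member of $\mathbf L'(Y)$;
2) $\mathbf Z$ lies in the union of $\mathbf{PC}$, $\mathbf L(Y)$, and at most $r-1$ other lists.

The rule is *full* if $\mathbf Z$ must also contain $\mathbf{PC}$.

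The number and order of the tests are unrestricted, and the other lists may change from test to test. STMB is a full 1-list rule, and modified STMB is a 1-list rule.

### C. Composition of the Lists

**Definition 4 (Regular Network):** $G$ is *regular* if:

- (R1) no two distinct PC nodes are relatives;
- (R2) for each child $Y$ of $T$, no edge leads from $\mathbf R(Y)\setminus\mathbf D(Y)$ to $\mathbf D(Y)\setminus\{Y\}$.

**Proposition 2 (Regularity):** Given $\mathbf{PC}$, the random network fails to be regular with probability $O(|\mathbf{PC}|^2pe^{2c})$. In particular, it is regular w.h.p.

*Proof:* For (R1), apply (2) to each pair of PC nodes. Suppose that an edge $u\to w$ violates (R2). Take a directed path from $\mathbf A(Y)$ to $u$, and let $a$ be its last node in $\mathbf A(Y)$. This path avoids $\mathbf D(Y)$. We obtain three edge-disjoint directed paths of positive length: from $a$ to $Y$, from $Y$ to $w$, and from $a$ to $w$. For a given $Y$, the expected number of such triples is at most $\sum_{a,w}p^3e^{2(\tau_w-\tau_a)}=O(pe^{2c})$. Finally, $\mathbb E|\mathbf{PC}|^2=O(c^2)$ and $pe^{2c}\le cN^{-2\delta}$. ∎

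The next two proofs use the following observation.

(∗) Let $Y$ be a child of $T$. Suppose that $\mathbf W$ is ancestor-closed in $G-T$, contains $\mathbf{Pa}(T)$, and is disjoint from $\mathbf A(Y)$. Then adding $\mathbf A(Y)$ to $\mathbf W\cup\{T\}$ adds moral edges only within $\mathbf A(Y)\cup\{T\}$, since every new family lies in that set.

**Proposition 3 (Lists in a Regular Network):** If $G$ is regular, then:

1) step 1 returns exactly $\mathbf{PC}$;
2) parents of $T$ have empty lists, and $\mathbf{Pa}(Y)\setminus\{T\}\subseteq\mathbf L(Y)\subseteq\mathbf R(Y)$ for each child $Y$;
3) for each child $Y$, every $w\notin\mathbf A(\mathbf{PC})\cup\{T\}$ with a parent in $\mathbf R(Y)\setminus\mathbf M$ belongs to $\mathbf L(Y)$.

*Proof:* 1) PC nodes are never discarded. It suffices to show that $\mathbf Z=\mathbf{PC}\cap\mathbf{An}(\{X,T\})$ separates any $X\notin\mathbf{PC}\cup\{T\}$ from $T$. On an open path from $T$ to $X$, the second node lies in $\mathbf Z$ and must be a collider. It is therefore a child $Y$ with $X\in\mathbf D(Y)$, and the path continues to a parent of $Y$.

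Let $u\ne Y$ be the last node of the path in $\mathbf A(Y)$, and let $w$ be the next node. Then $u\to w$, and $w\in\mathbf R(Y)\setminus\mathbf A(Y)$. By (R1), $w$ is not an ancestor of $T$, so it is an ancestor of $X$. The directed path from $u$ through $w$ to $X$ enters $\mathbf D(Y)$ without visiting $Y$. This contradicts (R2).

2) By (4), $\mathbf{Sep}(X)$ separates $X$ from $T$ in the moral graph of $\mathbf{An}(\{X,T\})$. Conditioning also on a parent of $T$ does not change this graph, so parents have empty lists. If $X\notin\mathbf R(Y)$, apply (∗) with $\mathbf W=\mathbf A(\{X\}\cup\mathbf{Pa}(T))$, using (R1). Conditioning on $Y$ creates no new path from $T$ to $X$, so $X\notin\mathbf L(Y)$. A parent $S\ne T$ of $Y$ is outside $\mathbf{PC}$ by (R1), and the path $T\to Y\leftarrow S$ puts it in $\mathbf L(Y)$.

3) Let $u$ be such a parent. Since $u\notin\mathbf D(Y)$, a trek from $Y$ to $u$ points into $Y$. Its nodes other than $Y$ avoid $\mathbf M$. For ancestors of $u$ this follows from $u\notin\mathbf M$, and for proper ancestors of $Y$ it follows from (R1). The trek does not contain $w$. Extending it by $T\to Y$ and $u\to w$ gives a path that is open given $\mathbf{Sep}(w)\cup\{Y\}$, by (4). ∎

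### D. Correctness Below the Thresholds

**Theorem 2 (Exact Recovery):** On the random network, STMB returns the MB with probability at least $1-O(\Lambda_1)-o(1)$. Modified STMB returns it with probability at least $1-O(\Lambda_2)-o(1)$.

*Proof:* We may assume that $G$ is regular. Both algorithms condition on $Y$ when pruning its list, so $\mathbf{Pa}(Y)\setminus\{T\}$ is never deleted. It remains to show that every $X\in\mathbf L(Y)\setminus\mathbf{Pa}(Y)$ is deleted.

For STMB, suppose that the sets $\mathbf R(Y)$ of distinct children are disjoint. A moral path from $T$ to $X$ that avoids $\mathbf Z$ must first visit a parent of some child $Y'\ne Y$. No other node of $\mathbf Z\cup\{X\}$ is a relative of $Y'$. By (∗), with $\mathbf W=\mathbf A((\mathbf Z\cup\{X\})\setminus\{Y'\})$, the path cannot leave $\mathbf A(Y')$ to reach $X$. Hence $X$ is deleted.

If instead $\mathbf R(Y)\cap\mathbf R(Y')\ne\emptyset$ for distinct children, let $w$ be the earliest node of the intersection. By (R1), the intersection avoids $\mathbf A(Y)\cup\mathbf A(Y')$. A trek from $Y$ to $w$ and a trek from $Y'$ to $w$ therefore share only $w$. By (2), such a pair exists with probability at most

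$$\sum_{Y,Y',w}4p^4e^{\tau_Y+\tau_{Y'}+2\tau_w}=O(pe^{4c}).$$

For modified STMB, suppose that $\mathbf R(Y)\cap\mathbf D(Y')=\emptyset$ for all distinct children $Y,Y'$. The only children of $T$ in the moral graph of the test are then $Y$ and those in $\mathbf E$. By Proposition 3, the latter have no parent except $T$, and $\mathbf{Pa}(T)\subseteq\mathbf E$. Thus $\mathbf Z$ contains all moral neighbors of $T$, and $X$ is deleted.

Otherwise, let $w$ be the earliest node of some $\mathbf R(Y)\cap\mathbf D(Y')$. By (R1), $w\notin\{Y,Y'\}$. A trek from $Y$ to $w$ and a directed path from $Y'$ to $w$ share only $w$. Such a pair exists with probability at most

$$\sum_{Y,w}\ \sum_{Y'>T}2p^4e^{\tau_Y+2\tau_w-\tau_{Y'}}=O(pe^{(3-t)c}).\qquad∎$$

## V. Limits of Spouse Pruning

We first identify sets that no rule can prune. We then show that, above the thresholds, these sets contain almost all candidates.

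### A. Sets That Survive Pruning

For a child $Y$, define its *private relatives* by

$$\mathbf U(Y)=\mathbf R(Y)\setminus\big(\mathbf D(Y)\cup\mathbf R(\mathbf{PC}\setminus\{Y\})\big).$$

Note that $\mathbf U(Y)\cap\mathbf M=\emptyset$.

**Definition 5 (Links and Ties):** A *link* between two nodes is a trek that points into both and whose interior avoids $\mathbf R(\mathbf{PC})$. A child $Y'$ is *tied* to a set $\mathbf K$ if some node of $\mathbf K$ has a parent in $\mathbf U(Y')$. It is *strongly tied* if, in addition, $\mathbf K$ meets $\mathbf D(Y')$.

**Proposition 4 (Survival):** Let $G$ be regular, and let $\mathbf K\subseteq\mathbf L(Y)$ be connected by links between its members. If $r$ children other than $Y$ are tied to $\mathbf K$, then no full $r$-list rule deletes a node of $\mathbf K$ from $\mathbf L'(Y)$. If they are strongly tied, no $r$-list rule does.

*Proof:* Consider the first such deletion, of a node $X$ using a set $\mathbf Z$. Then $\mathbf K\subseteq\mathbf Z\cup\{X\}$. At least one tied child $Y'$ is not among those whose lists are used. By Proposition 3,

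$$\mathbf Z\subseteq\{Y'\}\cup\mathbf R(\mathbf{PC}\setminus\{Y'\}).\tag{5}$$

The moral graph of the test contains $Y'$, because either $Y'\in\mathbf Z$ or $Y'$ has a descendant in $\mathbf K$.

Let $u\in\mathbf U(Y')$ be a parent of a node in $\mathbf K$, and take a trek from $Y'$ to $u$. It points into $Y'$. Neither end lies in the descendant-closed set $\mathbf R(\mathbf{PC}\setminus\{Y'\})$, so no node of the trek does.

Let $\mathbf J$ consist of this trek without $Y'$, together with the interiors of the links connecting $\mathbf K$. The set $\mathbf J$ lies in the moral graph and avoids $\mathbf Z$ by (5). It is connected there, because any two parents of a node in $\mathbf K$ are adjacent. It contains a parent of $X$. It also contains a parent of $Y'$, which is adjacent to $T$. Thus $\mathbf Z$ does not separate $X$ from $T$, a contradiction. ∎

### B. Growth Estimates

We expose the random graph one pair at a time. A pair $u<v$, with tail $u$ and head $v$, is *fresh* if it has not been examined. To *reveal* a set $\mathbf Q\subseteq\mathbf{PC}$, explore $\mathbf A(\mathbf Q)$ backward and then $\mathbf R(\mathbf Q)$ forward. This determines $\mathbf A(P)$, $\mathbf D(P)$, and $\mathbf R(P)$ for each $P\in\mathbf Q$, and all edges with tail in $\mathbf R(\mathbf Q)$. Pairs in $G-T$ with tail outside $\mathbf R(\mathbf Q)$ and head outside $\mathbf A(\mathbf Q)$ remain fresh.

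A *forward scan* starts from a set of nodes, visits specified later nodes in increasing order, and adds each one that has a parent in the current set. A *backward scan* is defined symmetrically.

**Proposition 5 (Growth):** Suppose that a scan starts from $s\ge1$ nodes, visits $h$ nodes, and examines only fresh pairs. For any $z$, with probability at least $1-e^{(3-z)s}$, its final size is at least $m=\min\{se^{ph-z},1/p\}$.

*Proof:* Assume $m>s$, and put $k=\lceil m\rceil\le2m$. At size $j$, the wait for the next addition is geometric with success probability at least $1-e^{-pj}$. The waits are therefore dominated by $1+E_j/(pj)$, where the $E_j$ are independent standard exponentials. Since $k-s\le1/p$, failure has probability at most

$$\Pr\Big(\sum_{j=s}^{k}E_j/j>ph-1\Big).$$

By Rényi's representation [19], this sum is distributed as the $s$th largest of $k$ independent standard exponentials. The probability is thus at most $\binom ks e^{-s(ph-1)}\le(2e^{2-z})^s\le e^{(3-z)s}$. ∎

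We also use an elementary fact. Suppose that at least $1/p$ nodes each have fresh pairs with all members of two disjoint sets. Let the sets have sizes at least $m_1$ and $m_2$, where $m_i\le1/p$. Each node is adjacent to the $i$th set with probability at least $pm_i/2$, and these events are independent. Hence

$$\Pr(\text{no node is adjacent to both sets})\le e^{-pm_1m_2/4}.\tag{6}$$

For a single set with $m_1\to\infty$, Chebyshev's inequality shows that w.h.p. at least $m_1/4$ of the nodes are adjacent to it.

### C. Construction of the Surviving Sets

We treat two cases together.

- *Case 1:* $\Lambda=\Lambda_1\to\infty$.
- *Case 2:* $\Lambda=\Lambda_2\to\infty$.

Let $y\to\infty$ be any sequence with $y=o(\ln\Lambda)$, and put $b=c-y$. Since $\Lambda_2\le\Lambda_1\le e^{4c}$, we have $y=o(\ln\Lambda_1)$ and $y=o(c)$.

A child is *late* if its time exceeds $b$, and *early* if its time is at most $tc+y$. The *helpers* are the late children in Case 1 and the early children in Case 2. Call $\mathbf{PC}$ *typical* if it has at most $2c$ nodes, at least $y/2$ late children, and at least $y/2$ early children. It is typical w.h.p., by Chebyshev's inequality.

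In this subsection we condition on a typical $\mathbf{PC}$. All error terms are uniform in $\mathbf{PC}$ and in the children chosen. By Proposition 2, (3), and Markov's inequality, w.h.p. $G$ is regular and $|\mathbf R(\mathbf{PC})|\le N^{1-\delta}$. Moreover, $pN^{1-\delta}\to0$. A time interval of length $\ell$ therefore contains at least $(\ell-1)/p$ nodes outside any set of size $O(N^{1-\delta})$. All scans skip $T$.

For a late child $Y$, let

$$\mathbf B(Y)=\{w\notin\mathbf A(\mathbf{PC}):\ \tau_w>b,\ w\text{ has a parent in }\mathbf R(Y)\setminus\mathbf M\}.$$

In a regular network, $\mathbf B(Y)\subseteq\mathbf L(Y)$ by Proposition 3.

**Proposition 6 (Existence of Ties):** Let $Y$ be a late child and $Y'\ne Y$ a helper. Then w.h.p. $|\mathbf B(Y)|\ge e^{2c-6y}$ and $Y'$ is tied to $\mathbf B(Y)$. In Case 2, it is strongly tied w.h.p.

*Proof:* We first show that any given child $v$ satisfies, w.h.p.,

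$$|\mathbf U(v)_{\le b}|\ge e^{\tau_v+c-4y}.\tag{7}$$

Reveal $\mathbf Q=\mathbf{PC}\setminus\{v\}$. W.h.p., $v\notin\mathbf R(\mathbf Q)$ and $|\mathbf R(\mathbf Q)|\le N^{1-\delta}$. Work outside $\mathbf R(\mathbf Q)$, where all pairs are fresh.

Scan backward from $v$ through times in $(2,\tau_v)$, stopping when the set has size at least $m=e^{\tau_v-3-y}$. This succeeds w.h.p. by Proposition 5 with $z=y$. Also $m\to\infty$, because $\tau_v>tc$. Hence w.h.p. at least $m/4$ nodes of time at most 2 are parents of members of this set.

Scan forward from those parents through times in $(2,b]$, skipping the backward set. The pairs examined are fresh, because the preceding two stages examined only heads in the backward set. W.h.p. the scan finds at least

$$(m/4)e^{b-3-y}\ge2e^{\tau_v+c-4y}$$

nodes of $\mathbf R(v)\setminus\mathbf R(\mathbf Q)$. Since $\mathbb E|\mathbf D(v)|\le e^c=o(e^{\tau_v+c-4y})$, this proves (7).

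In Case 2, a forward scan from the early child $Y'$ likewise gives, w.h.p.,

$$|\mathbf D(Y')_{\le b}|\ge e^{(1-t)c-4y}.\tag{8}$$

Now expose the graph in a different order. Explore $\mathbf A(\mathbf{PC})$, and then examine all pairs whose head has time at most $b$. This determines the sets in (7) and (8). W.h.p. those bounds hold for $Y$ and $Y'$ as applicable, and at least $1/p$ nodes after time $b$ lie outside $\mathbf A(\mathbf{PC})$. All pairs of $G-T$ entering these nodes are fresh. Any of them with a parent in $\mathbf U(Y)$ belongs to $\mathbf B(Y)$.

By (7), $|\mathbf U(Y)_{\le b}|\ge e^{2c-5y}$. Hence w.h.p. $|\mathbf B(Y)|\ge e^{2c-5y}/4\ge e^{2c-6y}$.

Finally, apply (6) to the disjoint sets $\mathbf U(Y)_{\le b}$ and $\mathbf U(Y')_{\le b}$. We may take $pm_1m_2=\Lambda_1e^{-10y}$ in Case 1 and $pm_1m_2=\Lambda_2e^{-9y}$ in Case 2. Both tend to infinity, so $Y'$ is tied w.h.p. In Case 2, the same calculation applies to $\mathbf U(Y)_{\le b}$ and $\mathbf D(Y')_{\le b}$, by (8). It gives a descendant of $Y'$ in $\mathbf B(Y)$. ∎

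**Proposition 7 (One Large Cluster):** Reveal $\mathbf{PC}$, which determines $\mathbf B(Y)$. Suppose that $|\mathbf R(\mathbf{PC})|\le N^{1-\delta}$ and $n=|\mathbf B(Y)|\ge e^{2c-6y}$. Then there is a random set $\mathbf K(Y)\subseteq\mathbf B(Y)$, connected by links, that has size $(1-o(1))n$ w.h.p. Each specified node of $\mathbf B(Y)$ belongs to $\mathbf K(Y)$ with probability $1-o(1)$.

*Proof:* Call a node *hidden* if it lies outside $\mathbf R(\mathbf{PC})\cup\{T\}$ and has time at most $b$. Pairs among hidden nodes, and pairs from hidden nodes to $\mathbf B(Y)$, are fresh. Let $H$ be the graph on $\mathbf B(Y)$ that joins two nodes when they have a link with hidden interior. Let $\mathbf K(Y)$ be a largest component of $H$.

Put $s=\lceil n/\sqrt y\rceil$, and fix disjoint sets $\mathbf S_1,\mathbf S_2\subseteq\mathbf B(Y)$ of size $s$. Scan backward from each through the hidden nodes of time greater than 2. Apply Proposition 5 to each scan separately. Except with probability $2e^{(3-y)s}$, both reach size at least

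$$m=\min\{se^{c-2y-3},\,1/p\}.$$

If the two resulting sets intersect, $H$ has an edge between $\mathbf S_1$ and $\mathbf S_2$. If they are disjoint, any hidden node of time at most 2 with a child in each set gives such an edge. The pairs leaving these nodes are still fresh, so (6) applies. For large $N$,

$$\frac{pm^2}{s}=\min\Big\{pse^{2c-4y-6},\ \frac1{ps}\Big\}\ge\min\Big\{\Lambda_1e^{-11y},\ \frac{N^\delta}{c}\Big\}\ge4y.$$

Thus $H$ has no edge between $\mathbf S_1$ and $\mathbf S_2$ with probability at most $3e^{(3-y)s}$. There are at most $3^n$ choices of the two sets, and

$$3^{n+1}e^{(3-y)n/\sqrt y}\to0.$$

So w.h.p. every two disjoint sets of size $s$ are joined in $H$.

On this event, some component has at least $s$ nodes. Otherwise a union of components would have size in $[s,2s)$, and its complement would have at least $s$ nodes, since $n\ge3s$. Fewer than $s$ nodes can lie outside a component of size at least $s$. Hence $|\mathbf K(Y)|>n-s$.

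All nodes of $\mathbf B(Y)$ come after all hidden nodes, so the distribution of $H$ is invariant under permutations of $\mathbf B(Y)$. A specified node therefore lies outside $\mathbf K(Y)$ with probability at most $s/n+o(1)=o(1)$. ∎

### D. The Lower Bound

**Theorem 3 (Almost Nothing Is Pruned):** Consider the random network of Definition 2.

1) If $\Lambda_1\to\infty$ and $r=o(\ln\Lambda_1)$, then w.h.p. every full $r$-list rule, including STMB, returns $(1-o(1))|\mathbf L|$ false spouses.
2) If $\Lambda_2\to\infty$ and $r=o(\ln\Lambda_2)$, then w.h.p. every $r$-list rule, including modified STMB, returns $(1-o(1))|\mathbf L|$ false spouses.

In both cases, for every $\omega\to\infty$, w.h.p. $e^{2c}/\omega\le|\mathbf L|\le\omega e^{2c}$. In particular, w.h.p. there are at least $\sqrt{N/\ln N}$ false spouses.

*Proof:* In a regular network, $\mathbf L\subseteq\mathbf R(\mathbf{PC})$. Averaging (3) over $\mathbf{PC}$ gives $\mathbb E|\mathbf R(\mathbf{PC})|=O(e^{2c})$, and the upper bound on $|\mathbf L|$ follows. The lower bound follows from Proposition 6, with $y$ growing slowly enough that $e^{6y}\le\omega$.

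For the rest of the proof, choose $y$ with $r=o(y)$ and $y=o(\ln\Lambda)$. Fix a typical $\mathbf{PC}$, a late child $Y$, and a helper $Y'\ne Y$. The tie in Proposition 6 is witnessed by at most two nodes of $\mathbf B(Y)$. These can be selected as soon as $\mathbf{PC}$ is revealed, so they lie in $\mathbf K(Y)$ w.h.p. by Proposition 7.

Each helper other than $Y$ is therefore tied to $\mathbf K(Y)$ with probability $1-o(1)$, and strongly tied in Case 2. By Markov's inequality, w.h.p. this holds for at least half of these helpers, hence for at least $r$ of them. Proposition 4 now shows that, w.h.p., every rule under consideration keeps all of $\mathbf K(Y)$.

Fix a constant $x>0$. The expected number of children with time greater than $c-x$ is at most $x+1$, and all are late for large $N$. The preceding conclusion thus holds w.h.p. for all of them at once.

A node of $\mathbf R(Y)$ that has time greater than $b$ and lies outside $\mathbf M\cup\mathbf A(\mathbf{PC})$ belongs to $\mathbf B(Y)$. Indeed, it has a parent in $\mathbf R(Y)$, and no parent in $\mathbf M$. Consequently, a candidate that some rule omits from its output lies in one of the following sets.

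- The relatives of children with time at most $c-x$. By (3), their expected number is $O(e^{2c-x})$.
- The set $\mathbf R(\mathbf{PC})_{\le b}$, of expected size $O(e^{2c-y})$.
- The set $\mathbf M\cup\mathbf A(\mathbf{PC})$, of expected size $O(e^{(1+t)c})$.
- The sets $\mathbf B(Y)\setminus\mathbf K(Y)$ with $\tau_Y>c-x$. By Proposition 7 and the bound on $\mathbb E|\mathbf R(\mathbf{PC})|$, their total size is $o(e^{2c})$ w.h.p.

Let $\Delta$ count the candidates that some rule omits. For every $\varepsilon>0$, we obtain

$$\limsup_{N\to\infty}\Pr(\Delta>\varepsilon e^{2c})=O(e^{-x}/\varepsilon).$$

Since $x$ is arbitrary, $\Delta/e^{2c}\to0$ in probability. The lower bound on $|\mathbf L|$ holds for arbitrarily slow $\omega$, so $\Delta/|\mathbf L|\to0$ in probability as well.

The MB has expected size at most $c+c^2=o(e^{2c})$, so almost all retained candidates are false. Finally, $e^{2c}=\sqrt{\Lambda_1N/c}$. Taking $\omega=\Lambda_1^{1/4}$ gives the last claim. ∎

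### E. Performance Discussion

For $k=4$ and $k=3-t$, the quantity $pe^{kc}$ tends to zero or infinity according as $c-(\ln N-\ln\ln N)/k$ tends to $-\infty$ or $+\infty$. Theorems 2 and 3 therefore locate both thresholds to within an additive constant. Both lie in our degree range when $\delta$ is small enough. For a target halfway along the order, the modification raises the leading coefficient from $1/4$ to $2/5$, and $2/5$ is optimal for every fixed $r$. Above its threshold, the precision of STMB tends to zero.

The lower bound concerns separate pruning of whole lists, and other methods escape it. It does not cover searches over subsets of a list, or rules that delete a node from all lists after one test. The simplest escape is to merge all lists and run the shrinking phase of [3]. On a regular network this is exact, because $\mathbf{PC}\cup\mathbf L$ contains the MB. In the range of Theorem 3, a single list already has at least $e^{2c}/\omega$ nodes w.h.p. Keeping the lists separate thus reduces the largest conditioning set in the pruning step only by a factor bounded in probability.

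Our results are asymptotic and assume exact tests. Dependence along a long trek can be too weak to detect in a small sample, so they do not contradict the experiments in [1].

## VI. Conclusion

On Erdős–Rényi networks with $1\le c\le(1/2-\delta)\ln N$, the spouse step of STMB passes from removing every false candidate to removing almost none at $c\approx\frac14\ln N$. Changing one conditioning set postpones this transition to $c\approx\ln N/(3-t)$, and no $r$-list rule with fixed $r$ postpones it further. The limiting error probability inside the two critical windows remains open, as does the effect of finite samples on the thresholds.
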